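# Limits of second-order causal discovery from knockouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery uses interventions to learn which variables act on which. Ouyang, Wang and Seigal showed that a linear structural equation model on $p$ variables with uncorrelated noise is identified by the covariance matrices of one observational and $\lceil\log_2p\rceil$ interventional contexts. They assume that the graph is acyclic and that intervened variables keep a positive variance. We find the cost of removing these two assumptions, for designs that are fixed in advance and must identify the graph at all parameter values. Allowing cycles alone costs nothing. Under knockouts, which hold their targets constant, acyclic models need $\log_2p+\frac12\log_2\log_2p+O(1)$ interventional contexts, and we find the exact number for almost all $p$. With both knockouts and cycles, the number is exactly $p$. It is $\Theta(d\log p/\log(d+1))$ if every node has at most $d$ children. It lies between $p/(r-1)-1$ and $O((p/r)\log r)$ if every cycle has length at least $r$, where $3\le r\le p$.

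## 1. Introduction

Interventions reveal causal directions that observation leaves open. They are also expensive, so one would like to use few of them. When many variables can be randomized at once, logarithmically many experiments suffice to learn a directed acyclic graph (DAG) [EGS05].

Ouyang, Wang and Seigal [OWS26] proved a second-order version of this statement. They stack modified inverse covariance matrices into a *precision tensor*. Its decomposition identifies any acyclic linear model with uncorrelated noise from $\lceil\log_2p\rceil$ interventions and observational data. No faithfulness or genericity is required.

Their construction divides by the variance of each intervened variable. In many experiments this variance is zero: a gene is deleted, or a dial is held at one setting. This is the operation $\mathrm{do}(x=c)$ of [Pea09], and we call it a *knockout*. Variables with zero empirical variance occur in one of the datasets of [OWS26, Appendix B.5], and feedback is expected in another.

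We determine how far the logarithmic bound extends to knockouts and to feedback. The table gives the least number of interventions that identifies the graph from covariance matrices, given observational data. The noise is uncorrelated, and the design is fixed in advance and must work for all parameter values.

| | randomized interventions | knockouts |
|---|---|---|
| acyclic graphs | $\lceil\log_2p\rceil$ [OWS26] | $\log_2p+\frac12\log_2\log_2p+O(1)$ |
| all directed graphs | $\lceil\log_2p\rceil$ | $p$ |

The lower left entry comes from the argument of [OWS26]. The right column is our main contribution. Either assumption can be dropped at little cost, but dropping both increases the number of experiments exponentially. No design with multiple targets then matches knocking out the variables one at a time.

Section 2 states the results and compares them with earlier work. Section 3 shows that knockouts erase entries of the precision tensor. Section 4 treats acyclic models, Section 5 treats models with feedback, and Section 6 treats models whose feedback loops are all long.

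## 2. Setup and main results

### 2.1. Directed graphs and linear models

**Definition 2.1.** A *model* on $p\ge2$ variables is a system
$$\mathbf x=\Lambda\mathbf x+\boldsymbol\epsilon ,$$
where $\Lambda$ has zero diagonal, every principal submatrix of $I-\Lambda$ is invertible, and $\Omega=\operatorname{Cov}(\boldsymbol\epsilon)$ is diagonal and positive definite. Its *graph* has an edge $j\to i$ when $\Lambda_{ij}\neq0$. In that case $i$ is a *child* of $j$.

Cycles are always directed. The invertibility condition holds if the graph is acyclic or the spectral norm $\|\Lambda\|$ is less than one. All our cyclic examples have $\|\Lambda\|\le\frac12$, so they remain stable under every intervention.

### 2.2. Knockouts

**Definition 2.2.** A *design* with $k$ contexts is a list of known target sets $K_1,\dots,K_k\subseteq[p]$. The observational context $K_0=\emptyset$ is always available and is not counted. In context $\ell$, the variables in $K_\ell$ are set to zero. The *survivors* $S=S_\ell=[p]\setminus K_\ell$ satisfy
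$$\mathbf x_S=\Lambda_{SS}\mathbf x_S+\boldsymbol\epsilon_S,$$
and we observe their covariance matrix $\Sigma_\ell$. The *pattern* of node $i$ is $b_i=\{\ell\in[k]:i\in S_\ell\}$.

Two models are *indistinguishable* if they have the same $\Sigma_0,\dots,\Sigma_k$. A design *identifies* a class of models if any two indistinguishable models in the class have the same graph. A *randomized* intervention, as in [OWS26], sets the targets to new noise variables of positive variance, uncorrelated with each other and with the remaining noise.

Replacing zero by other constants does not change the matrices $\Sigma_\ell$. With centered Gaussian noise and targets set to zero, these matrices determine the distributions. In that setting our lower bounds apply to every method.

**Example 2.3.** Let $0<\rho<1$ and $\sigma=\sqrt{1-\rho^2}$, and let $\eta_1,\eta_2$ be independent standard Gaussians. Compare the model
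$$x_1=\eta_1,\qquad x_2=\rho x_1+\sigma\eta_2$$
with the one that exchanges $x_1$ and $x_2$. They have the same covariance matrix, so they are indistinguishable if $b_1=b_2$. Here and below, we extend an example to $p$ variables by adding isolated nodes. Hence an identifying design needs distinct patterns, for every class in this paper.

### 2.3. Identifiability

For randomized interventions, distinct patterns are also sufficient [OWS26, Theorem 2.6]. For knockouts they are not. We say that the patterns form an *antichain* if $b_i\not\subseteq b_j$ for all $i\ne j$. Let
$$s(p)=\min\Big\{k:\tbinom{k}{\lfloor k/2\rfloor}\ge p\Big\}=\log_2p+\tfrac12\log_2\log_2p+O(1).$$

**Theorem 2.4 (Acyclic models).** *If a knockout design with $k$ contexts identifies the acyclic models on $p$ variables, then*
$$p\le\binom{k}{\lfloor k/2\rfloor}+\frac{3k}{2}\Big(\frac54\Big)^k. \tag{1}$$
*Conversely, $s(p)$ contexts suffice to determine $\Lambda$ and $\Omega$. The least number of contexts is $s(p)$ or $s(p)-1$ for all large $p$. It equals $s(p)$ for all but $O(N^{1/3})$ of the integers $p\le N$.*

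We prove (1) in Section 4, using an example on four variables and a count of symmetric chains. The example also limits what can be done within the assumptions of [OWS26], when the randomization is weak.

**Corollary 2.5 (Weak randomization).** *Suppose a design violates (1), as every design with $\lceil\log_2p\rceil$ contexts does for large $p$. Then there are two acyclic Gaussian models with no common causal order and with the following property. If the targets are set to independent $N(0,\tau^2)$ variables, any test between the models with both error probabilities at most $\frac14$ needs at least $c/\tau^2$ samples in total. The constant $c>0$ is absolute. All edge weights lie in $\{\pm\frac12,1\}$ and all noise variances lie in $\{\frac34,1\}$.*

With feedback, we can say exactly which designs work.

**Definition 2.6.** A vector $\xi\in\mathbb R^p$ is *hidden from* $R\subseteq[p]$ if it vanishes on $R$ and
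$$\sum_{m\in K_\ell}\xi_m=0\qquad\text{for every }\ell\text{ with }K_\ell\cap R=\emptyset .$$

**Theorem 2.7 (Models with feedback).** *Let $1\le d\le p-1$. Consider the models, possibly cyclic, in which every node has at most $d$ children. A knockout design identifies this class if and only if no nonzero vector with at most $d$ positive and at most $d$ negative entries is hidden from a single node.*

**Corollary 2.8.** *Let $k_d(p)$ be the least number of contexts in such a design.*

1. *For the class of all models, $k_{p-1}(p)=p$. The only optimal design consists of the $p$ single knockouts.*
2. *Uniformly in $1\le d\le p-1$, we have $k_d(p)=\Theta\big(d\log p/\log(d+1)\big)$.*
3. *As $p\to\infty$, we have $k_1(p)=(1+o(1))\log_{3/2}p$, which is about $1.71\log_2p$.*

The proofs are in Section 5. Here one can ask only for the graph. Indeed, take $p=2$, $\Omega=I$ and $\Lambda_{12}=-\Lambda_{21}=\pm\frac12$. The two signs are indistinguishable under every knockout design.

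The lower bounds in Corollary 2.8 use cycles of length two. Forbidding cycles up to any fixed length does not restore a logarithmic bound.

**Theorem 2.9 (Long feedback loops).** *Let $3\le r\le p$, and consider the models with no cycle of length less than $r$.*

1. *For every knockout design with $k<\frac{p}{r-1}-1$ contexts, this class contains two indistinguishable models whose graphs are nonempty and differ by reversing every edge.*
2. *Some knockout design with $O\big(\frac pr\log r\big)$ contexts determines $\Lambda$ and $\Omega$ within this class. The implied constant is absolute.*

The first part uses Tverberg's theorem to find $r$ groups of nodes that the design treats alike on average. See Section 6.

### 2.4. Related work

Eberhardt, Glymour and Scheines [EGS05] proved the logarithmic bound for randomized interventions on faithful DAGs. They already remark that suppressing a gene differs from randomizing it. The closest work to ours is [OWS26], whose notion of identifiability we keep.

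Hyttinen, Eberhardt and Hoyer [HEH12, HEH13] study randomized interventions on linear models with cycles and correlated noise. Their pair condition says that the patterns form an antichain, so $s(p)$ also appears in their work. There, one nested pair of patterns is an obstruction, because correlated noise can imitate an edge. In our acyclic setting a nested pair need not be an obstruction: for $p=2$, knocking out $x_1$ changes the variance of $x_2$ exactly when $1\to2$. So Theorem 2.4 needs a different argument.

Bing, Ninad, Wahl and Runge [BNWR24] and Lee, Jin and Aragam [LJA26] use interventions of zero variance to recover latent variables from linear mixtures. Both assume the antichain condition and obtain $O(\log p)$ contexts. In [LJA26], the graph is then found from additional data with rescaled noise. We use no such data, and our lower bounds hold even when the variables are observed directly.

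Mokhtarian, Salehkaleybar, Ghassami and Kiyavash [MSGK23] show that a cyclic graph can require as many experiments as the size of its largest strongly connected component. Their bound concerns conditional independence relations under randomized interventions. It does not carry over to the covariance matrices of linear models, as Proposition 3.2 shows.

We borrow several techniques. Sinks are found from the diagonal of a precision matrix and removed one at a time in [GH18]. Reversing a cycle is a known source of observational equivalence [GYKZ20], and Section 6 makes such a reversal invisible in all contexts at once. Averaging over symmetric chain decompositions is used in [DGKS14]. Lemma 6.1 adapts the standard random construction of selective families [CMS01].

## 3. The precision tensor with missing entries

Put $U=\Omega^{-1/2}(I-\Lambda)$. This matrix has positive diagonal and determines $\Lambda$ and $\Omega$. For $m\ne j$, we have $U_{mj}\ne0$ exactly when $m$ is a child of $j$. The precision tensor of [OWS26] is
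$$T_{ij\ell}=\sum_{m\in S_\ell}U_{mi}U_{mj},\qquad i,j\in[p],\quad 0\le\ell\le k. \tag{2}$$

**Proposition 3.1.** *Under knockouts, knowing $\Sigma_\ell$ is equivalent to knowing the entries $T_{ij\ell}$ with $i,j\in S_\ell$.*

*Proof.* For $S=S_\ell$, we have $\Sigma_\ell^{-1}=(I-\Lambda_{SS})^{\mathsf T}\Omega_{SS}^{-1}(I-\Lambda_{SS})=U_{SS}^{\mathsf T}U_{SS}$. ∎

Randomized interventions reveal the remaining entries as well. The uniqueness argument of [OWS26] then works without acyclicity. We include a short version.

**Proposition 3.2.** *Under randomized interventions with distinct patterns, the covariance matrices determine every model, cyclic or not.*

*Proof.* Let $P_\ell$ be the coordinate projection onto $S_\ell$. The precision matrix in context $\ell$ is
$$U^{\mathsf T}P_\ell U+\sum_{m\in K_\ell}\operatorname{Var}_\ell(x_m)^{-1}\mathbf e_m\mathbf e_m^{\mathsf T},$$
so the data determine $U^{\mathsf T}P_\ell U$. If $U'$ gives the same data, then $Q=U'U^{-1}$ satisfies $Q^{\mathsf T}P_\ell Q=P_\ell$ for all $\ell$. Taking $\ell=0$ shows that $Q$ is orthogonal, so it commutes with every $P_\ell$. The patterns are distinct, so $Q$ is diagonal. Since $U$ and $U'$ have positive diagonals, $Q=I$. ∎

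From now on the interventions are knockouts, unless stated otherwise. All our upper bounds use the next lemma.

**Lemma 3.3.** *Let $U$ and $U'$ be indistinguishable. For nodes $i$ and $j$, possibly equal, define $\xi^{ij}\in\mathbb R^p$ by*
$$\xi^{ij}_m=U_{mi}U_{mj}-U'_{mi}U'_{mj}.$$

1. *The entries of $\xi^{ij}$ sum to zero.*
2. *Setting entries $i$ and $j$ of $\xi^{ij}$ to zero gives a vector hidden from $\{i,j\}$.*
3. *If $U$ and $U'$ have the same row $j$, then deleting row and column $j$ from both gives models that are indistinguishable under the design $(K_\ell\setminus\{j\})_\ell$.*

*Proof.* By Proposition 3.1, the sum of $\xi^{ij}$ over $S_\ell$ is zero whenever $i,j\in S_\ell$. The case $\ell=0$ is part 1. Subtracting gives a zero sum over $K_\ell$, which is part 2. For part 3, remove the common term $m=j$ from (2). ∎

## 4. Acyclic models

### 4.1. Antichains are sufficient

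**Lemma 4.1.** *Suppose the patterns form an antichain. If $U$ and $U'$ are indistinguishable and $U'$ is acyclic, then $U=U'$.*

*Proof.* Let $j$ have no children in $U'$. Then $\xi^{jj}_m=U_{mj}^2\ge0$ for $m\ne j$. For each such $m$, some $K_\ell$ contains $m$ and omits $j$. By Lemma 3.3(2), we get $U_{mj}=0$. So $j$ has no children in $U$ either.

Lemma 3.3(1) now gives $U_{ji}U_{jj}=U'_{ji}U'_{jj}$ for all $i$. Taking $i=j$ first, we see that the $j$-th rows agree. So do the $j$-th columns. Apply Lemma 3.3(3) and induct. ∎

### 4.2. An obstruction on four variables

**Example 4.2.** Take $\rho$ and $\sigma$ as in Example 2.3, and independent standard Gaussians $\eta_1,\dots,\eta_4$. Let $\mathcal M$ be the acyclic model
$$
\begin{aligned}
w_2&=\eta_1, & a_1&=w_2+\eta_2,\\
w_1&=\rho a_1-\rho w_2+\sigma\eta_3,\qquad & a_2&=w_1+\rho w_2+\sigma\eta_4 .
\end{aligned}
$$
Let $\mathcal M'$ be obtained by exchanging $(a_1,w_1)$ with $(a_2,w_2)$. The first model has the edge $a_1\to w_1$ and the second has $w_1\to a_1$. So they have no common causal order.

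In the observational context of $\mathcal M$, we have $w_1=\rho\eta_2+\sigma\eta_3$ and $a_2=\rho(\eta_1+\eta_2)+\sigma(\eta_3+\eta_4)$. Hence
$$\operatorname{Cov}(a_1,w_1,a_2,w_2)=\begin{pmatrix}2&\rho&2\rho&1\\ \rho&1&1&0\\ 2\rho&1&2&\rho\\ 1&0&\rho&1\end{pmatrix},$$
which is invariant under the exchange. Three knockouts of $\mathcal M$ give the following.

| survivors | equations | variances | covariance |
|---|---|---|---|
| $a_1,w_1$ | $a_1=\eta_2,\ \ w_1=\rho a_1+\sigma\eta_3$ | $1,1$ | $\rho$ |
| $a_2,w_2$ | $w_2=\eta_1,\ \ a_2=\rho w_2+\sigma\eta_4$ | $1,1$ | $\rho$ |
| $w_1,w_2$ | $w_2=\eta_1,\ \ w_1=-\rho w_2+\sigma\eta_3$ | $1,1$ | $-\rho$ |

The exchange swaps the first two survivor sets and fixes the third. So $\mathcal M$ and $\mathcal M'$ have the same covariance matrices in these three contexts too.

**Lemma 4.3.** *If a design identifies the acyclic models, then its patterns are distinct, and the differences $b_w\setminus b_a$ are distinct over all pairs $(a,w)$ with $b_a\subsetneq b_w$.*

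*Proof.* The first claim is Example 2.3. Suppose that two different pairs $(a_1,w_1)$ and $(a_2,w_2)$ have the same difference $D\ne\emptyset$. Since the patterns are distinct, $a_1=a_2$ is equivalent to $w_1=w_2$, so neither holds. Each $b_{w_i}$ contains $D$ and each $b_{a_i}$ is disjoint from $D$. Thus the four nodes are distinct.

In a context $\ell\in D$, the survivors among them are $w_1$ and $w_2$. In any other context, $a_i$ survives if and only if $w_i$ does. So the survivors are all four nodes, none of them, or a pair from the table. The models of Example 4.2 are therefore indistinguishable, a contradiction. ∎

Binary codes contain many such quadruples. One is given by the first four rows of the design in [OWS26, Appendix B.1], so that design fails for knockouts.

### 4.3. Counting patterns

A *symmetric chain* is a chain of subsets of $[k]$ with sizes $h,h+1,\dots,k-h$, for some $h$. The subsets of $[k]$ can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ symmetric chains [BTK51].

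*Proof of Theorem 2.4.* Take an identifying design. Apply a uniformly random permutation of $[k]$ to a fixed partition into symmetric chains. Let $Z$ count the pairs of patterns that lie on a common chain. Since $n\le1+\binom n2$ for all integers $n\ge0$, summing over the chains gives
$$p\le\binom{k}{\lfloor k/2\rfloor}+\mathbb E Z .$$

Fix $A\subsetneq W\subseteq[k]$. Put $t=|W\setminus A|$ and $q_t=\lceil(k+t)/2\rceil$. If $|A|+|W|\ge k$, then $|W|\ge q_t$ and the chain through $W$ has a member of size $|A|$. By symmetry, this member is uniform among the $\binom{|W|}{t}$ subsets of $W$ of that size. If $|A|+|W|<k$, then $k-|A|\ge q_t$ and the chain through $A$ has a member of size $|W|$, uniform among $\binom{k-|A|}{t}$ choices. In both cases, $A$ and $W$ share a chain with probability at most $1/\binom{q_t}{t}$.

By Lemma 4.3, at most $\binom kt$ nested pairs of patterns have a difference of size $t$. Use the identity $\binom{k}{q}\binom qt=\binom kt\binom{k-t}{q-t}$ and substitute $n=k-t$ to get
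$$\mathbb EZ\le\sum_{t=1}^k\frac{\binom kt}{\binom{q_t}{t}}=\sum_{n=0}^{k-1}\frac{\binom{k}{\lfloor n/2\rfloor}}{\binom{n}{\lceil n/2\rceil}}.$$
The last denominator is at least $2^n/(n+1)\ge2^n/k$. Grouping $n=2h$ with $n=2h+1$ gives
$$\mathbb EZ\le\frac{3k}2\sum_{h=0}^k\binom kh4^{-h}=\frac{3k}{2}\Big(\frac54\Big)^k .$$
This proves (1). For sufficiency, take $k=s(p)$, use distinct patterns of size $\lfloor k/2\rfloor$, and apply Lemma 4.1.

Write the right side of (1) as $C_k+E_k$, where $C_k$ is the binomial coefficient. Adding contexts preserves identifiability. If $k=s(p)-2$ contexts suffice, then $C_{k+1}<p\le C_k+E_k$. This fails for large $k$, because $C_{k+1}/C_k\to2$ and $E_k=o(C_k)$.

If $k=s(p)-1$ contexts suffice, then $C_k<p\le C_k+E_k$. This leaves at most $E_k$ values of $p$ for each $k$. For $p\le N$ we have $k\le(1+o(1))\log_2N$, so there are at most $N^{\log_2(5/4)+o(1)}$ such values in total. Finally, $\log_2(5/4)<\frac13$. ∎

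*Proof of Corollary 2.5.* We derived (1) from the conclusion of Lemma 4.3 alone. So a design that violates (1) cannot distinguish the two models in a copy of Example 2.3 or Example 4.2. Take $\rho=\frac12$.

Now randomize the targets $K=K_\ell$, and put $S=S_\ell$. In both models $\mathbf x_K\sim N(0,\tau^2I)$. Given $\mathbf x_K$, the survivors have distribution $N(M\mathbf x_K,\Sigma_\ell)$ in the first model, where $M=(I-\Lambda_{SS})^{-1}\Lambda_{SK}$. In the second they have distribution $N(M'\mathbf x_K,\Sigma_\ell)$, with the same knockout covariance $\Sigma_\ell$. The Kullback–Leibler divergence for one sample is therefore
$$\frac{\tau^2}{2}\big\|\Sigma_\ell^{-1/2}(M-M')\big\|_F^2 .$$
The norm depends only on which of the at most four non-isolated nodes are targeted. So the divergence is at most $C\tau^2$ for an absolute constant $C$. By Pinsker's inequality, $n$ independent samples give total variation distance at most $\sqrt{nC\tau^2/2}$. A test with the stated errors requires distance at least $\frac12$. ∎

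## 5. Models with feedback

By (2), the entries $T_{jj\ell}$ are linear measurements of the squared weights leaving node $j$. We show that the other observed entries cannot make up for a failure of these measurements. Every hidden vector gives two models that agree on all of them.

**Lemma 5.1.** *Let $\xi\ne0$ be hidden from $\{j\}$. There are indistinguishable models, with $\|\Lambda\|,\|\Lambda'\|\le\frac12$, whose edges are exactly the following. Both have $m\to j$ when $\xi_m\ne0$. The first has $j\to m$ when $\xi_m>0$, and the second has $j\to m$ when $\xi_m<0$.*

*Proof.* Rescale so that $\|\xi\|_1\le\frac14$. Put $\alpha=(1+\sum_m\xi_m)^{1/2}$. Define vectors indexed by $[p]\setminus\{j\}$ by
$$u_m=\sqrt{\max(\xi_m,0)},\qquad u'_m=\sqrt{\max(-\xi_m,0)},\qquad \mathbf v=\frac{\mathbf u'-\mathbf u}{1+\alpha}.$$
Listing node $j$ first, set
$$U=\begin{pmatrix}1&\mathbf v^{\mathsf T}\\ \mathbf u&I\end{pmatrix},\qquad U'=\begin{pmatrix}\alpha&-\mathbf v^{\mathsf T}\\ \mathbf u'&I\end{pmatrix}.$$
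These models have the stated edges. We have $\|\Lambda\|=\max(\|\mathbf u\|,\|\mathbf v\|)$ and $\|\Lambda'\|=\max(\|\mathbf u'\|,\|\mathbf v\|/\alpha)$. Both are at most $\frac12$, since $\|\mathbf u\|^2+\|\mathbf u'\|^2=\|\mathbf u'-\mathbf u\|^2\le\frac14$ and $\alpha^2\ge\frac34$.

If $j$ is knocked out, both precision matrices are the identity. Otherwise write $S_\ell=\{j\}\cup J$ with $j\notin J$. The two precision matrices are
$$\begin{pmatrix}1+\|\mathbf u_J\|^2&(\mathbf u+\mathbf v)_J^{\mathsf T}\\ (\mathbf u+\mathbf v)_J&I+\mathbf v_J\mathbf v_J^{\mathsf T}\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\alpha^2+\|\mathbf u'_J\|^2&(\mathbf u'-\alpha\mathbf v)_J^{\mathsf T}\\ (\mathbf u'-\alpha\mathbf v)_J&I+\mathbf v_J\mathbf v_J^{\mathsf T}\end{pmatrix}.$$
The off-diagonal blocks agree by the definition of $\mathbf v$. The top left entries agree because $\xi$ sums to zero over $K_\ell$:
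$$\|\mathbf u_J\|^2-\|\mathbf u'_J\|^2=\sum_{m\in J}\xi_m=\sum_m\xi_m=\alpha^2-1 .\qquad∎$$

*Proof of Theorem 2.7.* If a vector as in the theorem exists, Lemma 5.1 gives indistinguishable models with different graphs. In each, node $j$ has at most $d$ children and every other node has at most one.

Conversely, suppose no such vector exists, and let $U,U'$ be indistinguishable models in the class. Fix $j$. The vector with entries $U_{mj}^2-(U'_{mj})^2$ for $m\ne j$, and zero at $j$, is hidden from $\{j\}$ by Lemma 3.3. It has at most $d$ entries of each sign, so it is zero. Thus $j$ has the same children in both models. ∎

The proof of Corollary 2.8 uses two known results.

- For $2\le n\le p$, there is a $0/1$ matrix with $p$ columns and $O(n\log p/\log n)$ rows in which any $n$ columns are linearly independent over $\mathbb R$ [BM15].
- A family of sets is *cancellative* if $A\cup B\neq A\cup C$ for all distinct members $A,B,C$. The largest cancellative family of subsets of $[k]$ has size $(3/2)^{k+o(k)}$. The upper bound is from [FF84] and the construction is from [Tol00].

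*Proof of Corollary 2.8.* (1) For $d=p-1$, the restriction on signs is vacuous. The vectors hidden from $\{j\}$ are the solutions of $|b_j|$ linear equations in $p-1$ unknowns. So an identifying design has $|b_j|\ge p-1$ for all $j$. Also, $j$ is knocked out at least once, or else $\mathbf e_j$ is hidden from every other node. Hence $k\ge p$.

If $k=p$, then each node is knocked out exactly once. Since the patterns are distinct, the contexts are the $p$ single knockouts. For that design, only the zero vector is hidden from a node.

(2) Take an identifying design and fix $j$. If $k<d$, then some nonzero vector supported on $d$ nodes other than $j$ sums to zero over every $K_\ell$. So $k\ge d$.

Next, distinct $d$-subsets $A,B\subseteq[p]\setminus\{j\}$ cannot satisfy $|A\cap K_\ell|=|B\cap K_\ell|$ for all $\ell$, since $\mathbf 1_A-\mathbf 1_B$ would be hidden from $\{j\}$. Hence $(d+1)^k\ge\binom{p-1}{d}\ge\big(\frac{p-1}{d}\big)^d$. Adding the two bounds on $k$ gives
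$$2k\ge\frac{d}{\log(d+1)}\log\frac{(d+1)(p-1)}{d}\ge\frac{d\log p}{\log(d+1)} .$$

For the upper bound, take the matrix of [BM15] with $n=\min(2d+1,p)$. Use the support of each row and its complement as target sets. Let $\xi$ be hidden from $\{j\}$, with at most $2d$ nonzero entries. Change $\xi_j$ so that the entries sum to zero. In each complementary pair one set omits $j$, so the new vector sums to zero over both sets. It lies in the kernel of the matrix and has at most $n$ nonzero entries, so it is zero.

(3) Put $c_m=[k]\setminus b_m$. For $d=1$, Theorem 2.7 asks that, for each $j$, the sets $c_m\setminus c_j$ with $m\ne j$ be nonempty and distinct. This says that $c_1,\dots,c_p$ form a cancellative antichain. Any cancellative family contains an antichain with at least a $1/(k+1)$ fraction of its members, namely those of the most common size. So the largest feasible $p$ is $(3/2)^{k+o(k)}$. ∎

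If $b_j\subseteq b_m$ for some $m\neq j$, then $\mathbf e_m$ is hidden from $\{j\}$, and Lemma 5.1 gives one cyclic and one acyclic model. Together with Lemma 4.1, this shows that a design distinguishes every acyclic model from all other models exactly when its patterns form an antichain.

## 6. Long feedback loops

### 6.1. Reversing every edge

Tverberg's theorem [Tve66] says that any list of at least $(r-1)(k+1)+1$ points in $\mathbb R^k$ can be partitioned into $r$ parts whose convex hulls have a common point.

*Proof of Theorem 2.9(1).* The hypothesis gives $p\ge(r-1)(k+1)+1$. Apply Tverberg's theorem to the indicator vectors of the patterns, and let $(\mu_1,\dots,\mu_k)$ be the common point. Put $\mu_0=1$. Write the point as a convex combination within each part, and discard the nodes of weight zero. We obtain disjoint nonempty sets $L_1,\dots,L_r$ and weights $\pi_m>0$ such that
$$\sum_{m\in L_h\cap S_\ell}\pi_m=\mu_\ell\qquad\text{for all }h\in[r]\text{ and }0\le\ell\le k. \tag{3}$$

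Let $\mathbf v_h\in\mathbb R^p$ have entries $\sqrt{\pi_m}$ on $L_h$ and zero elsewhere. These vectors are orthonormal. With indices modulo $r$, define
$$\Lambda=\frac12\sum_{h=1}^r\mathbf v_{h+1}\mathbf v_h^{\mathsf T},\qquad\Lambda'=\Lambda^{\mathsf T},\qquad\Omega=\Omega'=I .$$
Both matrices have norm $\frac12$. The edges of the first graph go from every node of $L_h$ to every node of $L_{h+1}$, so each cycle has length divisible by $r$. The second graph is its reverse. They share no edge, since $r\ge3$.

Fix $S=S_\ell$ and let $\mathbf y_h$ be the restriction of $\mathbf v_h$ to $S$. The $\mathbf y_h$ are orthogonal, and by (3) they all have squared norm $\mu_\ell$. Therefore
$$\Lambda_{SS}^{\mathsf T}\Lambda_{SS}=\frac{\mu_\ell}{4}\sum_h\mathbf y_h\mathbf y_h^{\mathsf T}=\Lambda_{SS}\Lambda_{SS}^{\mathsf T}.$$
It follows that $(I-\Lambda_{SS})^{\mathsf T}(I-\Lambda_{SS})=(I-\Lambda_{SS})(I-\Lambda_{SS})^{\mathsf T}$. These are the precision matrices of the two models in context $\ell$. ∎

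### 6.2. A nearly matching design

A graph without short cycles has a node with few children. We recover the edges at that node, remove it, and repeat. Since the node may have many children in a competing model, we need a one-sided version of the condition in Theorem 2.7.

**Lemma 6.1.** *For $1\le d\le p$, there is a design with $O(d\log(2p/d))$ contexts in which no nonzero vector with at most $d$ negative entries is hidden from a set of at most two nodes.*

*Proof.* We first construct a design with the following property. For all disjoint $X,Y\subseteq[p]$ with $1\le|X|\le2d$ and $|Y|\le|X|+2$, some target set meets $X$ in exactly one node and misses $Y$.

Let $n$ be a power of two with $4\le n\le8d$, and consider the pairs with $n/4\le|X|<n/2$. They satisfy $|X|+|Y|\le n$, so their number is at most $2^n\sum_{i\le n}\binom{8p}{i}\le(16ep/n)^n$. Form a random set by including each node independently with probability $1/n$. It works for a given pair with probability
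$$\frac{|X|}{n}\Big(1-\frac1n\Big)^{|X|+|Y|-1}\ge\frac1{4e}.$$
By a union bound, some $\lfloor4en\ln(16ep/n)\rfloor+1$ sets handle all these pairs. Summing over $n$ gives $O(d\log(2p/d))$ sets.

Now let $|R|\le2$, and let $\xi\ne0$ vanish on $R$ and have at most $d$ negative entries. If $\xi$ has at least $d$ positive entries, let $X$ index $d$ of them, and let $Y$ consist of $R$ and the indices of the negative entries. The resulting target set misses $R$, and $\xi$ has positive sum on it. Otherwise, let $X$ be the support of $\xi$ and let $Y=R$. The resulting sum has exactly one nonzero term. In both cases $\xi$ is not hidden from $R$. ∎

Chvátal and Szemerédi [CS83] proved that a directed graph on $n$ nodes, each with at least $\delta\ge1$ children, has a cycle of length at most $2n/(\delta+1)$.

*Proof of Theorem 2.9(2).* Put $d=\lfloor2p/r\rfloor$ and use the design of Lemma 6.1. It has $O((p/r)\log r)$ contexts. Let $U$ and $U'$ be indistinguishable models in the class. By [CS83], some node $j$ has at most $d$ children in $U'$.

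Outside position $j$, the vector $\xi^{jj}$ has at most $d$ negative entries. By Lemmas 3.3 and 6.1, it vanishes outside $j$, and hence at $j$ too. So $|U_{mj}|=|U'_{mj}|$ for all $m$. In particular, $U_{jj}=U'_{jj}$, and $j$ has the same set $C$ of children in both models.

For $i\ne j$, the vector $\xi^{ij}$ is supported on $C\cup\{j\}$. The same two lemmas show that it vanishes outside $\{i,j\}$. Its entries sum to zero, so
$$U_{ii}U_{ij}+U_{ji}U_{jj}=U'_{ii}U'_{ij}+U'_{ji}U'_{jj}.$$
If $i\notin C$, then $U_{ij}=U'_{ij}=0$, and we get $U_{ji}=U'_{ji}$. If $i\in C$, then $U_{ji}=U'_{ji}=0$, because there are no cycles of length two. Then $U_{ij}$ and $U'_{ij}$ have the same sign, so they are equal.

Thus row $j$ and column $j$ agree in the two models. Delete them using Lemma 3.3(3). The restricted design keeps the property of Lemma 6.1, and the remaining graphs have no short cycles. Repeating with the same $d$ gives $U=U'$. ∎

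## 7. Conclusion

The bound $\lceil\log_2p\rceil$ depends on the variance that an intervention injects. Without it, acyclic models need about $\frac12\log_2\log_2p$ further contexts, and models with feedback need $p$ contexts in total.

Our lower bounds are worst-case statements about fixed designs, as in [OWS26]. The examples have specially chosen parameters, and Example 4.2 is not faithful to its graph. The bounds do not cover generic parameters, adaptive designs, or experiments that vary the values assigned to the targets and use the resulting means.

Two gaps remain. One is a single context in Theorem 2.4, for the exceptional values of $p$. The other is the factor $\log r$ in Theorem 2.9. It would also be interesting to know whether distinct patterns suffice for knockouts on faithful acyclic models.
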